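# The cost of unknown margins for tests of independence in three high-dimensional copula models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We test independence against the exchangeable Gumbel, Galambos and Hüsler–Reiss copulas, from $n$ observations in dimension $d=n^{\beta+o(1)}$, $\beta>0$. For each family we find the exact exponent of the smallest detectable tail dependence coefficient, both for known margins and for arbitrary unknown continuous margins. The two exponents agree in the Gumbel and Hüsler–Reiss models. In the Galambos model they agree if and only if $\beta\le1$, and ignorance of the margins can square the required sample size. A single rank test attains all the exponents for unknown margins.

## 1. Introduction and motivations

A semiparametric copula model describes dependence through a parameter and leaves the margins unspecified. Inference then rests on ranks, which usually costs some information. Independence is the classical exception. In regular models, the pseudo-likelihood estimator is as accurate there as if the margins were known; see Genest, Ghoudi and Rivest (1995).

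Bouzebda and Keziou (2010) build on this fact. They construct rank tests of independence for $d$-variate copulas from the dual form of $\phi$-divergences. Under their regularity conditions, the terms due to the margins vanish at independence and the statistics have a $\chi^2$ limit. Their first motivating examples are the Gumbel, Galambos and Hüsler–Reiss families, in which independence is a boundary point. They also approximate the sample size needed for a given power, and ask which divergence is best.

We study how far such results can be taken in these three families when the dimension grows. How weak a dependence can any test detect, and up to which dimension are unknown margins free of cost?

In dimension two, the Gumbel score has infinite variance at independence and needs a nonstandard normalization; see Tawn (1988) and Ramos and Ledford (2005). In growing dimension, rank tests have been developed by Han, Chen and Liu (2017), Leung and Drton (2018) and Bücher and Pakzad (2024), among others. The first two papers prove rate optimality against Gaussian alternatives, so ranks lose nothing in rate there. Stoepker, Castro and Arias-Castro (2025) use within-column ranks to detect a few anomalous rows of a data matrix, in the tradition of Ingster (1997) and Donoho and Jin (2004). One of our statistics has the same purpose. We know of no earlier detection boundary for the three families in growing dimension.

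Let $\lambda$ be the tail dependence coefficient of a pair of coordinates, and let $d=n^{\beta+o(1)}$. Up to factors $n^{o(1)}$, we find the following thresholds for $\lambda$.

- In the Gumbel model the threshold is $1/(n\sqrt d)$, with known or unknown margins.
- In the Hüsler–Reiss model it is $n^{-(1+\sqrt\beta)^2/2}$ for $\beta\le1$ and $1/(nd)$ for $\beta\ge1$, again in both settings.
- In the Galambos model the two thresholds differ by a power of $n$ exactly when $\beta>1$. For $\beta\ge7.64$ they are $1/(nd)$ with known margins and $1/(\sqrt n\,d)$ with unknown margins.

The lower bounds come from replacing the common shocks of the model by independent ones, in order of size. This is a continuous version of Lindeberg's method, related to the perturbation formulas for Poisson processes (see Last, 2014). It also lets us exploit the fact that ranks do not show how large a column maximum is.

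Section 2 describes the models. Section 3 states the lower bounds and Section 4 gives tests that attain them. All proofs are in the Appendix.

## 2. The testing problem

Let $W$ have mean one and a positive continuous density $f$ on $(0,\infty)$, and put $\bar G(w)=P(W>w)$. If $W_1,W_2,\dots$ are independent copies of $W$, then
$$
\mathbf C(e^{-y_1},\dots,e^{-y_d})=\exp\Big\{-E\max_{j\le d}y_jW_j\Big\} \tag{2.1}
$$
defines an exchangeable extreme value copula; see de Haan (1984) and Mai (2018). Each pair of coordinates has upper tail dependence coefficient $\lambda=E\min(W_1,W_2)$.

We observe an $n\times d$ matrix $X$ with independent, identically distributed rows and continuous margins $F=(F_1,\dots,F_d)$. The copula is the independence copula $\Pi$ under $\mathscr H_0$, and is $\mathbf C$ under $\mathscr H_1$. A test is a measurable function $\delta(X)\in[0,1]$, and its total error is
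$$
\operatorname{err}(\delta,F)=E_{\Pi,F}\,\delta+E_{\mathbf C,F}(1-\delta).
$$
The risks for known and unknown margins are
$$
\mathcal R^{\rm kn}=\inf_\delta\operatorname{err}(\delta,F),\qquad
\mathcal R^{\rm un}=\inf_\delta\sup_F\operatorname{err}(\delta,F).
$$
The first does not depend on $F$. In the second, the margins may differ from one coordinate to another. Clearly $\mathcal R^{\rm kn}\le\mathcal R^{\rm un}\le1$.

Let $R_{ij}$ be the rank of $X_{ij}$ in column $j$, with rank one for the largest entry. A rank test is a function of $(R_{ij})$.

### 2.1. Examples

Let $\xi$ be standard exponential, and let $Z$ be standard normal with survival function $\bar\Phi$. The following choices give the usual exchangeable $d$-variate versions of the three families, with $\theta$ as in Bouzebda and Keziou (2010).

- **Gumbel**, $\theta>1$. Here $W=\xi^{-1/\theta}/\Gamma(1-1/\theta)$ and $\lambda=2-2^{1/\theta}$.
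- **Galambos**, $\theta>0$. With $m=1/\theta$, we have $W=\xi^m/\Gamma(m+1)$ and $\lambda=2^{-m}$.
- **Hüsler–Reiss**, $\theta>0$. With $\sigma=\sqrt2/\theta$, we have $W=e^{\sigma Z-\sigma^2/2}$ and $\lambda=2\bar\Phi(\sigma/\sqrt2)$.

## 3. The asymptotic behavior of the risks

Limits are taken along a sequence of triples $(n,d,\theta)$ with $n\to\infty$, under two conditions.

**(C.1)** $d=n^{\beta+o(1)}$ for some $\beta\in(0,\infty)$.

**(C.2)** $\mathbf C$ stays in one of the three families, and $\lambda=n^{-r+o(1)}$ for some $r\in(0,\infty)$.

We now define the critical exponents. For the Gumbel family, set
$$
r_{\rm kn}=r_{\rm un}=1+\beta/2. \tag{3.1}
$$
For the Hüsler–Reiss family, set
$$
r_{\rm kn}=r_{\rm un}=\begin{cases}(1+\sqrt\beta)^2/2,&\beta\le1,\\ 1+\beta,&\beta>1.\end{cases} \tag{3.2}
$$
For the Galambos family, let $q_\beta>1$ solve $q\log q-q+1=1/\beta$. This root decreases with $\beta$. It equals $e$ at $\beta=1$, and $2$ at $\beta_1=1/(2\log2-1)\approx2.59$. Set
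$$
r_{\rm kn}=\begin{cases}\max\{\beta+\frac12,\ \beta q_\beta\log2\},&\beta\le\beta_1,\\ 1+\beta,&\beta>\beta_1,\end{cases} \tag{3.3}
$$
$$
r_{\rm un}=\begin{cases}r_{\rm kn},&\beta\le1,\\ \max\big\{\beta+\frac12,\ \frac{e\log2}{2}(1+\beta)\big\},&\beta>1.\end{cases} \tag{3.4}
$$

**Theorem 3.1.** *Suppose that (C.1) and (C.2) are satisfied.*

1. *If $r>r_{\rm kn}$, then $\mathcal R^{\rm kn}\to1$.*
2. *If $r>r_{\rm un}$, then $\mathcal R^{\rm un}\to1$. In particular, the difference between the power and the size of any sequence of rank tests tends to zero.*

**Remark 3.2.** The dual divergence statistics are functions of the ranks. Part 2 therefore applies to every divergence, every enlargement of the parameter space and every critical value, even if these depend on $n$, $d$ and the true alternative.

**Remark 3.3.** Here is an informal explanation of the gap between (3.3) and (3.4). On the unit Fréchet scale, the largest common shock in the sample contributes values of about $nW_1,\dots,nW_d$ to one row. A column maximum is of order $n$, so ranks hardly separate the values of $W_j$ above one. In very high dimension, the most informative values of $W_j$ are those that maximize $w\bar G(w)^2$. The maximizer is $n^{o(1)}$ in the Hüsler–Reiss model. In the Galambos model it is about $(e/2)^m$, a positive power of $n$.

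## 4. Tests of independence that attain the bounds

Let $A_j\in\mathbb R^n$ have entries $(R_{ij}-(n+1)/2)/n$. Define
$$
Q_n=\sum_{j\ne l}\langle A_j,A_l\rangle,\qquad
M_n=\max_{1\le i,k\le n}\frac{\big|\#\{j:R_{ij}\le k\}-dk/n\big|}{1+\sqrt{dk/n}}.
$$
Up to an affine change, $Q_n$ is the statistic of Friedman (1937). The statistic $M_n$ looks for one atypical row. With known margins we can also use
$$
M_n^\circ=\max_{1\le i\le n,\ 1\le k\le d}\frac{\big|\#\{j:1-F_j(X_{ij})\le k/d\}-k\big|}{1+\sqrt k}.
$$
Let $\delta_n$ be the rank test with critical region
$$
\{Q_n>d\sqrt n\log n\}\cup\{M_n>\log^2n\}.
$$
Let $\delta_n^\circ$ reject on this region and also when $M_n^\circ>\log^2n$. Neither test uses the family or the value of $\theta$.

**Theorem 4.1.** *Suppose that (C.1) and (C.2) are satisfied.*

1. *The sizes of $\delta_n$ and $\delta_n^\circ$ tend to zero.*
2. *The power of $\delta_n$ tends to one if $r<r_{\rm un}$, and that of $\delta_n^\circ$ tends to one if $r<r_{\rm kn}$.*

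None of the exponents in Theorem 3.1 can therefore be lowered.

**Corollary 4.2.** *Consider the Galambos family.*

1. *We have $r_{\rm un}<r_{\rm kn}$ if and only if $\beta>1$. The difference equals $1/2$ when $\beta\ge\beta_2=(e\log2-1)/(2-e\log2)\approx7.63$.*
2. *Let $d=N^{16}$, $\lambda=N^{-17}$ and $n=\lfloor N^a\rfloor$, where $a>0$ is fixed and $N\to\infty$. Then $\mathcal R^{\rm kn}$ tends to one for $a<1$ and to zero for $a>1$, whereas $\mathcal R^{\rm un}$ tends to one for $a<2$ and to zero for $a>2$.*

**Remark 4.3.** The table evaluates (3.1)–(3.4) to two decimals. A larger exponent means that weaker dependence is detectable.

| $\beta$ | 0.1 | 0.5 | 1 | 2 | 4 | 8 |
|---|---|---|---|---|---|---|
| Gumbel | 1.05 | 1.25 | 1.50 | 2.00 | 3.00 | 5.00 |
| Hüsler–Reiss | 0.87 | 1.46 | 2.00 | 3.00 | 5.00 | 9.00 |
| Galambos, known margins | 0.60 | 1.24 | 1.88 | 2.99 | 5.00 | 9.00 |
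| Galambos, unknown margins | 0.60 | 1.24 | 1.88 | 2.83 | 4.71 | 8.50 |

## 5. Concluding remarks

In polynomial dimension, and at the level of exponents, unknown margins cost nothing for testing independence in the exchangeable Gumbel and Hüsler–Reiss models. In the Galambos model this holds up to $d=n^{1+o(1)}$ and fails for every larger power of $n$. No choice of divergence can make up the loss.

We have not treated the critical values of $r$, or the subpolynomial factors in the thresholds. We also leave open whether a suitably calibrated dual divergence test attains $r_{\rm un}$.

## 6. Appendix

The letter $c$ denotes a positive constant that may change from line to line and does not depend on $n$, $d$, $\theta$ or $t$. We write $E[U;A]$ for $E[U\mathbf 1_A]$.

Put $Y_{ij}=-\log F_j(X_{ij})$, so that rank one goes to the smallest entry of a column of $Y$. Under $\mathscr H_1$ we may take
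$$
Y_{ij}=\min_{t\in\mathcal N_i}\ t/W_{i,t,j}. \tag{6.1}
$$
Here $\mathcal N_1,\dots,\mathcal N_n$ are independent unit rate Poisson processes on $(0,\infty)$, and the marks $W_{i,t,j}$ are independent copies of $W$. Indeed, the Poisson void probabilities show that a row has survival function (2.1).

Given $\mathcal N=(\mathcal N_1,\dots,\mathcal N_n)$, the entries are independent and absolutely continuous, and the columns are identically distributed. In particular, $\mathbf C$ is absolutely continuous.

We begin with five lemmas. The first adapts the reduction to order-invariant algorithms by Ramsey's theorem; see Moran, Snir and Manber (1985).

**Lemma 6.1.** *The infimum defining $\mathcal R^{\rm un}$ may be restricted to rank tests.*

**Proof.** Fix $n$, $d$, a test $\delta$ and $\varepsilon>0$. Let $\mathbf C_N$ be the copula obtained by averaging the density of $\mathbf C$ over the grid cubes of side $1/N$. These averages converge in $L^1$. Choose $N\ge n$ so that $dn^2/N\le\varepsilon$ and the laws of $n$-samples from $\mathbf C_N$ and $\mathbf C$ are within $\varepsilon$ in total variation.

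For an integer matrix $z$, put $\bar\delta(z)=\int_{[0,1)^{nd}}\delta(z+v)\,dv$. Given a set $J$ of $nd$ positive integers, cut it into $d$ successive blocks of size $n$. Let $z(J,R)$ be the matrix with rank matrix $R$ whose $j$th column consists of the $j$th block. Colour $J$ by the function
$$
R\mapsto\varepsilon\lfloor\bar\delta(z(J,R))/\varepsilon\rfloor .
$$
There are finitely many colours. By Ramsey's theorem, some set of $Nd$ integers has all its $nd$-subsets of one colour $\delta'$. This $\delta'$ is a rank test.

Cut that set into successive blocks $J_1,\dots,J_d$ of size $N$, and let $F_j$ be uniform on $J_j+[0,1)$. Under $(\Pi,F)$ and under $(\mathbf C_N,F)$, the fractional parts of the data are independent uniforms, independent of the integer parts. With probability at least $1-\varepsilon$, no column has tied integer parts. Hence $|E\delta-E\delta'|\le2\varepsilon$ under both laws. Returning to $\mathbf C$, the total error of $\delta'$ is at most $\operatorname{err}(\delta,F)+6\varepsilon$. ∎

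**Lemma 6.2.** *Let $g_1,\dots,g_d\ge-1$ be independent and centered, let $1<p\le2$, and put $s=\sum_jE|g_j|^p$. Let $e_k$ be their elementary symmetric polynomial of degree $k$, and $e_{\ge k}=\sum_{l\ge k}e_l$. For $k\ge1$ and independent copies $e_{k,i}$ of $e_k$,*
$$
E\Big|\sum_{i=1}^ne_{k,i}\Big|\le c\,n^{1/p}s^{k/p},\qquad E|e_{\ge k}|\le c\,s^{k/p}.
$$

**Proof.** The inequality of von Bahr and Esseen (1965) states that $E|\sum D_j|^p\le2\sum E|D_j|^p$ for martingale differences $D_j$ and $1\le p\le2$. Apply it inductively to $e_k=\sum_jg_j\,e_{k-1}(g_1,\dots,g_{j-1})$. This gives
$$
E|e_k|^p\le2^k\sum_{j_1<\dots<j_k}\ \prod_{l\le k}E|g_{j_l}|^p\le(2s)^k/k!.
$$
Thus $\|e_k\|_p\le2^ks^{k/p}/\sqrt{k!}$. One more application of the inequality gives the first claim.

For $s\le1$, summation gives the second claim. For $s>1$, write $e_{\ge k}=\prod_j(1+g_j)-\sum_{l<k}e_l$ and use that the product is nonnegative with mean one. ∎

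We next construct a path from $\mathscr H_0$ to $\mathscr H_1$. For $t,y,w>0$, define
$$
M(w)=E[W;W>w],\qquad \rho(w)=\frac{w^2f(w)}{M(w)},\qquad g_t(y)=\frac{\rho(t/y)}t-\bar G(t/y),
$$
$$
S_t(y)=\exp\Big\{-\int_t^\infty\bar G(u/y)\,du\Big\}=\exp\{-E(yW-t)_+\}.
$$
The function $S_t$ is a survival function with hazard rate $M(t/y)$. Let $B_t$ have this law. Differentiation in $y$ shows that
$$
E[g_t(B_t);B_t\le y]=S_t(y)\bar G(t/y). \tag{6.2}
$$
Hence $g_t(B_t)$ is centered. Since $g_t\ge-1$, we also have $E|g_t(B_t)|\le2$.

Let $V^t_{ij}$ be the minimum in (6.1) restricted to points in $(0,t]$, with $\min\emptyset=\infty$. Let the $B^t_{ij}$ be independent copies of $B_t$, independent of $V^t$, and put
$$
Y^t_{ij}=\min(V^t_{ij},B^t_{ij}).
$$
Write $e^t_{k,i}$ and $e^t_{\ge k,i}$ for the polynomials of Lemma 6.2 in $g_t(B^t_{i1}),\dots,g_t(B^t_{id})$.

**Lemma 6.3.** *Every entry of $Y^t$ is standard exponential. For $T=(nd)^5$ and every test $\delta$,*
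$$
|E_{\mathbf C}\delta(Y)-E_\Pi\delta(Y)|\le\frac3n+\int_0^TJ(t)\,dt,\qquad
J(t)=\Big|E\Big[\delta(Y^t)\sum_{i=1}^ne^t_{\ge2,i}\Big]\Big|.
$$

**Proof.** Put $G=1-\bar G$. A row of $Y^t$ has survival function
$$
\bar P_t(y)=\exp\Big\{-\int_0^t\Big(1-\prod_jG(u/y_j)\Big)du-\int_t^\infty\sum_j\bar G(u/y_j)\,du\Big\}.
$$
Its margins are standard exponential, and $t=0$ gives independence. Since $e_{\ge2}=\prod_j(1+g_j)-1-\sum_jg_j$, identity (6.2) yields
$$
\partial_t\bar P_t(y)=\bar P_t(y)\Big\{\prod_jG(t/y_j)-1+\sum_j\bar G(t/y_j)\Big\}
=E\big[e^t_{\ge2,1};\ Y^t_{1j}>y_j\text{ for all }j\big].
$$
By the product rule,
$$
E\delta(Y^T)-E_\Pi\delta(Y)=\int_0^TE\Big[\delta(Y^t)\sum_ie^t_{\ge2,i}\Big]dt
$$
whenever $\delta$ is the indicator of an upper orthant. Both sides define finite signed measures, because $E|e^t_{\ge2,i}|\le2+2d$. The identity therefore holds for all tests.

It remains to compare $Y^T$ with (6.1). In (6.1), the points beyond $T$ are shared by all coordinates of a row. The matrix $Y^T$ is obtained by giving each coordinate its own points beyond $T$.

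In either scheme, represent such a point by the vector of the values $t/W$ that it contributes. Replace absent values, and values above $L=nd$, by $\infty$, and discard vectors with no finite entry. In each row this gives two Poisson processes with finite intensities.

A value $t/W$ is retained with probability $\epsilon_t=\bar G(t/L)\le L/t$. At time $t$, the two intensities differ by at most $d^2\epsilon_t^2$ on vectors with one finite entry, and by at most the same amount on the remaining vectors. We can therefore couple the processes in all rows with failure probability at most
$$
2nd^2\int_T^\infty\epsilon_t^2\,dt\le 2nd^2L^2/T\le2/n.
$$
On success, $Y^T=Y$ unless some entry of $Y$ exceeds $L$. That event has probability at most $Le^{-L}\le1/n$. ∎

To treat ranks we need the effect of censoring small values. For $\tau>0$, put
$$
v_t(\tau)=E\Big[\big(E[g_t(B_t)\mid\max(B_t,\tau)]\big)^2\Big].
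$$

**Lemma 6.4.** *Let $1<p\le2$ and $\kappa_p=E\rho(W)^{p-1}$. Then*
$$
\|g_t(B_t)\|_p\le\frac3t\|\rho(t/B_t)\|_p,\qquad E|g_t(B_t)|^p\le9\kappa_p\,t^{1-p}. \tag{6.3}
$$
*Moreover, with $w=t/\tau$,*
$$
t\,v_t(\tau)\le18\,E[\rho(W);W<w]+\frac{3w\bar G(w)^2}{E(W-w)_+}. \tag{6.4}
$$

**Proof.** Write $g_t=a-b$, where $a(y)=\rho(t/y)/t$ and $b(y)=\bar G(t/y)$. Then $b(0)=0$ and $b'(y)=a(y)M(t/y)$. In the expectations below, these functions are evaluated at $B_t$. For $\tau\ge0$, integration by parts gives
$$
E[(b-b(\tau))^p;B_t>\tau]=p\,E[(b-b(\tau))^{p-1}a;B_t>\tau].
$$
By Hölder's inequality, $\|(b-b(\tau))\mathbf 1_{B_t>\tau}\|_p\le p\|a\mathbf 1_{B_t>\tau}\|_p$. Consequently
$$
\|g_t\mathbf 1_{B_t>\tau}\|_p\le3\|a\mathbf 1_{B_t>\tau}\|_p+b(\tau)S_t(\tau)^{1/p}.
$$
Also,
$$
E[a^p;B_t>\tau]=\int_\tau^\infty a^{p-1}b'S_t\,dy\le t^{1-p}E[\rho(W)^{p-1};W<t/\tau].
$$
Taking $\tau=0$ proves (6.3).

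For $\tau>0$, write $S=S_t(\tau)=e^{-\Lambda}$, where $\Lambda=\tau E(W-w)_+$. By (6.2),
$$
v_t(\tau)=E[g_t^2;B_t>\tau]+\frac{S^2b(\tau)^2}{1-S}.
$$
Both $S$ and $S^2/(1-S)$ are at most $1/\Lambda$. The preceding bounds with $p=2$ now give (6.4). ∎

Put $\psi(q)=\log_2q$ for the Galambos family and $\psi(q)=2(q-1)/q$ for the Hüsler–Reiss family.

**Lemma 6.5.** *Under (C.2), the following bounds hold for large $n$.*

1. *In the Gumbel family, $\|g_t(B_t)\|_2\le c\lambda/t$.*
2. *In the other two families, for fixed $q\ge2$ and $p=q/(q-1)$,*
$$
\kappa_p\le n^{-r\psi(q)/(q-1)+o(1)}.
$$
3. *In the Galambos family, for all $t,\tau>0$,*
$$
v_t(\tau)\le c\,m\,e^{-2m/e}\,t^{-2/e}\,\tau^{2/e-1}.
$$

**Proof.** *Gumbel.* Put $\gamma=1/\Gamma(1-1/\theta)$ and $z=(\gamma/w)^\theta$. Then
$$
w^2f(w)=\theta\gamma z^{1-1/\theta}e^{-z},\qquad
M(w)=\gamma\int_0^zu^{-1/\theta}e^{-u}du\ge\frac{\gamma z^{1-1/\theta}e^{-z}}{1-1/\theta}.
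$$
Thus $\rho\le\theta-1\le c\lambda$, and (6.3) gives part 1.

In the remaining cases, write $\alpha=p-1=1/(q-1)\in(0,1]$.

*Hüsler–Reiss.* We have $\sigma^2\sim4r\log n$ and
$$
\rho(W)=\frac{e^{-(Z-\sigma)^2/2}}{\sigma\sqrt{2\pi}\,\bar\Phi(Z-\sigma)}.
$$
Take $\sigma\ge1$. On $\{Z\le\sigma\}$, this is at most $e^{-(Z-\sigma)^2/2}$. On $\{Z>\sigma\}$, the usual bound on the normal hazard rate gives $\rho(W)\le1+Z-\sigma\le Z$. Therefore
$$
\kappa_p\le Ee^{-\alpha(Z-\sigma)^2/2}+E[Z;Z>\sigma]\le2e^{-\sigma^2/(2q)},
$$
which is part 2.

*Galambos.* We have $m\sim r\log n/\log2$. Let $w_*=m^m/\Gamma(m+1)$ be the value of $W$ at $\xi=m$. By Stirling's formula, $w_*\sim e^m/\sqrt{2\pi m}$. The number $M(w_*)$ is the probability that a gamma variable with shape $m+1$ exceeds $m$, so it tends to $1/2$. For large $m$ and $w\le w_*$, it follows that
$$
M(w)\ge E(W-w)_+\ge M(w_*)-w_*e^{-m}\ge1/3. \tag{6.5}
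$$
Now $W^2f(W)=(\xi/m)We^{-\xi}$ and $M(W)\ge We^{-\xi}$. Hence
$$
\rho(W)\le3We^{-\xi}\ \text{ on }\{\xi\le m\},\qquad\rho(W)\le\xi/m\ \text{ everywhere}.
$$
Since $W\le(e\xi/m)^m$, maximization in $\xi$ gives
$$
W^ue^{-v\xi}\le(u/v)^{um}\qquad(u,v>0). \tag{6.6}
$$
Taking $(u,v)=(\alpha,1+\alpha)$ and using $\log q\le q-1$, we obtain
$$
\kappa_p\le3\int_0^mW^\alpha e^{-(1+\alpha)\xi}\,d\xi+2e^{-m}\le c\,m\,q^{-m/(q-1)}. \tag{6.7}
$$
This proves part 2.

For part 3, take $(u,v)=(2/e,2)$ in (6.6). This gives
$$
w\bar G(w)^2\le e^{-2m/e}w^{1-2/e}\qquad(w>0).
$$
If $w=t/\tau\le w_*$, then also
$$
E[\rho(W);W<w]\le3\int_0^m We^{-2\xi}\mathbf 1_{W<w}\,d\xi\le3m\,e^{-2m/e}w^{1-2/e},
$$
and (6.4) and (6.5) give the claim. If $w>w_*$, then (6.3) and (6.7) give $t\,v_t(\tau)\le9\kappa_2\le cm2^{-m}$. Since $4/e-1<\log2$, we have $2^{-m}\le e^{-2m/e}w_*^{1-2/e}$ for large $m$. The claim follows in this case too. ∎

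**Proof of Theorem 3.1.** Put $t_0=1/(n\log n)$. By Lemma 6.3, it is enough to show that $\int_0^TJ(t)\,dt\to0$ uniformly over the tests in question. On $(0,t_0]$ we use
$$
J(t)\le2n+\min\big\{2nd,\ \sqrt{nd}\,\|g_t(B_t)\|_2\big\}. \tag{6.8}
$$
This follows from $e_{\ge2}=\{\prod_j(1+g_j)-1\}-\sum_jg_j$, by bounding the two terms separately.

(1) Consider first the Gumbel family. Splitting the integral at $t_0/d$, we get from (6.8) and Lemma 6.5 that
$$
\int_0^{t_0}J\le4nt_0+c\lambda\sqrt{nd}\,\log d.
$$
Lemma 6.2 with $k=p=2$ gives $J(t)\le cnd\lambda^2/t^2$, so that
$$
\int_{t_0}^TJ\le cn^2d\lambda^2\log n.
$$
Both bounds tend to zero when $r>1+\beta/2$.

For the other two families, define
$$
h(k)=r\psi(k)-(k-1)(\beta+1/k),\qquad k\ge1.
$$
If $r>\beta$, then (6.8), (6.3) and Lemma 6.5 give
$$
\int_0^{t_0}J\le2nt_0+6\sqrt{nd\,t_0\,\kappa_2}\to0. \tag{6.9}
$$
For a fixed integer $k\ge2$, apply Lemma 6.2 with $p=k/(k-1)$ and $s\le9d\kappa_pt^{1-p}$. The resulting power of $t$ is $-1$, and hence
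$$
\int_{t_0}^TE\Big|\sum_ie^t_{k,i}\Big|\,dt\le c\,n^{(k-1)/k}(d\kappa_p)^{k-1}\log(T/t_0)\le n^{-h(k)+o(1)}. \tag{6.10}
$$

Choose $q=\max(2,q_\beta)$ for the Galambos family and $q=\max(2,1+\beta^{-1/2})$ for the Hüsler–Reiss family. Substitution shows that
$$
r_{\rm kn}=\max\Big\{\beta+\frac12,\ \frac{1+(q-1)\beta}{\psi(q)}\Big\}. \tag{6.11}
$$
Thus $r>r_{\rm kn}$ implies $h(2)>0$ and $h(q)>0$.

In both families $k^2h'(k)$ is a concave quadratic, so $\{k>1:h'(k)>0\}$ is an interval. It meets $(1,2)$, because $h(1)=0<h(2)$. On $[2,q]$ the function $h$ is therefore monotone, or first increasing and then decreasing. It follows that $h>0$ on $[2,q]$. So (6.10) tends to zero for every integer $k$ in that range.

For the remaining degrees, put $K=\lfloor q\rfloor+1$ and $p=q/(q-1)$. Since $K>q$, Lemma 6.2 gives
$$
n\int_{t_0}^TE|e^t_{\ge K,1}|\,dt\le cn(d\kappa_p)^{K/p}\int_{t_0}^\infty t^{-K/q}dt\le c\,nt_0\,\big(d\kappa_pt_0^{1-p}\big)^{K/p}.
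$$
By Lemma 6.5 and (6.11),
$$
d\kappa_pt_0^{1-p}\le n^{\{1+(q-1)\beta-r\psi(q)\}/(q-1)+o(1)}\to0.
$$
This proves part 1.

(2) Since $\mathcal R^{\rm un}\ge\mathcal R^{\rm kn}$, only the Galambos family with $\beta>1$ remains. By Lemma 6.1 we may assume that $\delta$ is a rank test. As $r>\beta+1/2$, (6.9) controls the interval $(0,t_0]$, and (6.10) controls the terms of degree two. We must bound the contribution of $e^t_{\ge3,i}$ for $t\ge t_0$.

Fix a row $i$ and put $\tau_j=\min_{l\ne i}Y^t_{lj}$. Each $\tau_j$ is exponential with rate $n-1$. Let $\mathcal F$ be the $\sigma$-field generated by the other rows and by $(V^t_{ij})_{j\le d}$. Let $\mathcal G$ be generated by $\mathcal F$ and the variables $\max(B^t_{ij},\tau_j)$, $j\le d$.

The rank matrix of $Y^t$ is $\mathcal G$-measurable up to null sets. Indeed, if $B^t_{ij}<\tau_j$, then row $i$ has rank one in column $j$. Otherwise $Y^t_{ij}$ is itself determined.

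Given $\mathcal F$, the $B^t_{ij}$ are independent. Since $e_{\ge3}$ is affine in each variable, $E[e^t_{\ge3,i}\mid\mathcal G]$ is the polynomial $e_{\ge3}$ in the variables
$$
\tilde g_j=E[g_t(B^t_{ij})\mid\mathcal G].
$$
Given $\mathcal F$, these are independent, centered and at least $-1$, with variances $v_t(\tau_j)$. Lemma 6.2 with $p=2$, followed by Jensen's inequality, gives
$$
\big|E[\delta(Y^t)e^t_{\ge3,i}]\big|\le c\,E\Big(\sum_jv_t(\tau_j)\Big)^{3/2}\le c\,d^{3/2}E\,v_t(\tau_1)^{3/2}.
$$
No independence between the $\tau_j$ is needed here. By part 3 of Lemma 6.5, and because $0<3/2-3/e<1$, the last expression is at most
$$
c\,\big(dm\,e^{-2m/e}\big)^{3/2}\,n^{3/2-3/e}\,t^{-3/e}.
$$
Since $e<3$, this is integrable at infinity. Summing over $i$ and integrating over $t\ge t_0$ gives at most
$$
c\,\big(ndm\,e^{-2m/e}\big)^{3/2}\log n.
$$
Finally,
$$
ndm\,e^{-2m/e}=n^{1+\beta-2r/(e\log2)+o(1)},
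$$
and the limiting exponent is negative when $r>r_{\rm un}$. ∎

**Proof of Theorem 4.1.** (1) Replacing one row of the data changes $\langle A_1,A_2\rangle$ by at most $2$. The Efron–Stein inequality therefore gives, under any copula,
$$
\operatorname{Var}\langle A_1,A_2\rangle\le2n. \tag{6.12}
$$
Under $\mathscr H_0$ the $A_j$ are independent and centered. Thus $EQ_n=0$ and $\operatorname{Var}Q_n\le4d^2n$, so $P(Q_n>d\sqrt n\log n)\to0$.

The counts in $M_n$ and $M_n^\circ$ are binomial under $\mathscr H_0$. By Bernstein's inequality, each normalized deviation exceeds $z\ge1$ with probability at most $2e^{-z/3}$. A union bound with $z=\log^2n$ completes part 1.

(2) We work under (6.1) and proceed in three steps.

*Step 1: a criterion for the maximal statistics.* Let $x=k/n\to0$, where $k\ge1$ is an integer, and put $\Delta=\bar G(\log n/(nx))$. We claim that
$$
\frac{d\Delta}{(1+\sqrt{dx})\log^2n}\to\infty\quad\Longrightarrow\quad P(M_n>\log^2n)\to1. \tag{6.13}
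$$
We also claim this for $M_n^\circ$, with $x=k/d\to0$.

Let $t_*$ be the smallest point of $\bigcup_i\mathcal N_i$, and let $I$ be its row. A superscript minus refers to the configuration with this point deleted. The variable $nt_*$ is standard exponential. The index $I$ is uniform and independent of $(\mathcal N^-,Y^-)$, and $Y^-\ge Y$ entrywise. Put
$$
p_i=P(R_{i1}\le k\mid\mathcal N),\qquad p_i^-=P(R^-_{i1}\le k\mid\mathcal N^-).
$$

Let $y=x/\sqrt{\log n}$. Let $\mathcal E$ be the event that $R^-_{I1}>k$ and fewer than $k$ entries of the first column of $Y^-$ are at most $y$. Markov's inequality gives $P(\mathcal E^c)\le x+y/x\to0$. On $\mathcal E$, the inequality $t_*/W_{I,t_*,1}\le y$ forces $R_{I1}\le k$. Hence
$$
p_I-p_I^-\ge\bar G(t_*/y)\,P(\mathcal E\mid\mathcal N).
$$
With probability tending to one, $t_*\le\sqrt{\log n}/n$ and $P(\mathcal E\mid\mathcal N)\ge1/2$. The right side is then at least $\Delta/2$.

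With probability at least $1-1/n$, some row $I'\ne I$ satisfies $p^-_{I'}\le p^-_I$. Restoring $t_*$ can only increase the rank of row $I'$, so $p_{I'}\le p^-_{I'}$. Therefore $p_I-p_{I'}\ge\Delta/2$ with probability tending to one. In that case one of these two rows, say $i$, has $|p_i-x|\ge\Delta/4$.

Given $\mathcal N$, the count for row $i$ is binomial with parameters $d$ and $p_i$. Its variance is at most $dx+d|p_i-x|$, which is $o(d^2|p_i-x|^2)$. Chebyshev's inequality proves (6.13).

For $M_n^\circ$, replace $\{R_{i1}\le k\}$ by $\{1-e^{-Y_{i1}}\le x\}$, and take $\mathcal E=\{1-e^{-Y^-_{I1}}>x\}$. Then $P(\mathcal E^c)\le x$, and the rest of the argument is unchanged.

*Step 2: $Q_n$ detects the Galambos alternative when $r<\beta+1/2$.* Let $H_i$ be the conditional distribution function of $e^{-Y_{i1}}$ given $\mathcal N_i$. Put
$$
Z_i=\int_0^1(H_i(u)-u)\,du,\qquad \mathbf a=E[A_1\mid\mathcal N].
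$$
Writing a rank as a sum of indicators gives
$$
a_i=\frac{n-1}nZ_i-\frac1n\sum_{l\ne i}\int_0^1(H_l(u)-u)\,dH_i(u).
$$
Given $H_i$, the terms of the sum are independent and centered. Their variances are at most $\sup_u\operatorname{Var}H_l(u)=\sup_u(u^{2-\lambda}-u^2)\le\lambda$. Thus
$$
E\sum_i\Big(a_i-\frac{n-1}nZ_i\Big)^2\le\lambda. \tag{6.14}
$$

By (2.1),
$$
\operatorname{Cov}\big(H_1(e^{-y}),H_1(e^{-z})\big)=e^{-y-z}\big(e^{E\min(yW_1,zW_2)}-1\big)\ge\lambda e^{-y-z}\min(y,z).
$$
Integration yields $EZ_1^2\ge c\lambda$.

To bound the fourth moment, put $\eta_0=0$ and $\eta_k=k-E\max_{j\le k}W_j$. For $k\le4$, Bonferroni's inequality gives $0\le\eta_k\le6\lambda$. By inclusion–exclusion,
$$
\sum_{k=0}^4(-1)^k\binom4k\eta_k=E\min_{j\le4}W_j=4^{-m}=\lambda^2.
$$
Since $EH_1(e^{-y})^k=e^{-ky+y\eta_k}$, a first-order expansion of the exponentials gives
$$
E\big(H_1(e^{-y})-e^{-y}\big)^4=e^{-4y}\sum_{k=0}^4(-1)^k\binom4ke^{y\eta_k}\le c\lambda^2,
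$$
uniformly in $y$ once $\lambda\le1/2$. Hence $EZ_1^4\le c\lambda^2$. The $Z_i$ are independent, so Chebyshev's inequality and (6.14) show that, for some $c>0$,
$$
P(|\mathbf a|^2\ge cn\lambda)\to1. \tag{6.15}
$$

Let $\Sigma$ be the conditional covariance matrix of $A_1$, with Frobenius norm $\|\Sigma\|$. We have $\|\Sigma\|^2\le\operatorname{Var}(\langle A_1,A_2\rangle\mid\mathcal N)$, so (6.12) gives $\|\Sigma\|=O_P(\sqrt n)$. Given $\mathcal N$, the $A_j$ are independent and identically distributed. Therefore
$$
E[Q_n\mid\mathcal N]=d(d-1)|\mathbf a|^2,\qquad
\operatorname{Var}(Q_n\mid\mathcal N)\le4d^3|\mathbf a|^2\|\Sigma\|+2d^2\|\Sigma\|^2.
$$
By (6.15), $d|\mathbf a|^2/\sqrt n$ exceeds a positive power of $n$ with probability tending to one. It follows that $Q_n/(d^2|\mathbf a|^2)\to1$ in probability, and that $P(Q_n>d\sqrt n\log n)\to1$.

*Step 3: the choice of $x$.* Suppose that $x=n^{-\nu+o(1)}$ with $0\le\nu\le\beta$. Then $\Delta=n^{-D+o(1)}$, where the explicit tails of $W$ give
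$$
D=\begin{cases}(r+\nu-1)_+&\text{(Gumbel)},\\ (2r+\nu-1)_+^2/(8r)&\text{(Hüsler–Reiss)},\\ \mu\,e^{(\nu-1)/\mu-1},\quad\mu=r/\log2&\text{(Galambos)}.\end{cases}
$$
The hypothesis of (6.13) holds if
$$
2D<\beta+\nu. \tag{6.16}
$$

For the Gumbel family, take $k=\lceil n/\log n\rceil$. Then $\nu=0$, and (6.16) reads $r<1+\beta/2$.

For the Hüsler–Reiss family, take $k=\lceil n/d\rceil$, so that $\nu=\min(\beta,1)$. If $\beta>1$, then (6.16) reads $r<1+\beta$. If $\beta\le1$, it reads $(\sqrt{2r}-\sqrt\beta)^2<1$, which holds for $0<r<(1+\sqrt\beta)^2/2$.

For the Galambos family, Step 2 lets us assume that $r\ge\beta+1/2$. Then $z=\mu/\beta>1$. Three choices of $\nu$ cover all cases.

- With $\nu=\beta$, (6.16) becomes $z\log z-z+1<1/\beta$, that is, $r<\beta q_\beta\log2$. This choice is available to $M_n$ when $\beta\le1$, with $k=\lceil n/d\rceil$. It is always available to $M_n^\circ$, with $k=1$.
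- For $\beta>1$, use $M_n$ with $k=1$. Then $\nu=1$, and (6.16) becomes $r<\frac{e\log2}2(1+\beta)$.
- For $\beta>\beta_1$ and $r<1+\beta$, use $M_n^\circ$ with $\nu=1+\mu(1-\log2)$ and $k=\lceil dn^{-\nu}\rceil$. We have $\nu<\beta$, because $(1+\beta)/\log2<2\beta$. Here $D=\mu/2$, and (6.16) becomes $r<1+\beta$.

These cases give exactly (3.3) and (3.4). ∎

**Proof of Corollary 4.2.** (1) For $\beta\le1$ the two exponents agree by (3.4). Let $\beta>1$, so that the number $q$ in (6.11) lies in $[2,e)$. Then $q/\log_2q>e\log2>3/2$ and $q-1\ge\log_2q$. Consequently
$$
1+(q-1)\beta\ge\frac q2(1+\beta)>\frac{e\log2}2(1+\beta)\log_2q,
$$
$$
1+(q-1)\beta=q+(q-1)(\beta-1)>\Big(\beta+\frac12\Big)\log_2q.
$$
Hence $r_{\rm kn}>r_{\rm un}$. For $\beta\ge\beta_2$, formulas (3.3) and (3.4) give $r_{\rm kn}=\beta+1$ and $r_{\rm un}=\beta+1/2$.

(2) Here $\beta=16/a$ and $r=\beta+1/a$. If $a>2$, then $r<\beta+1/2$ and both risks tend to zero. If $a\le2$, then $\beta\ge8>\beta_2$, so the critical exponents are $\beta+1$ and $\beta+1/2$. Theorems 3.1 and 4.1 give the remaining assertions. ∎
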